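# A resistance law for per-sensor convergence of utility-lifetime flow control in wireless sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a sensor can know its optimal rate in the utility-lifetime tradeoff after $t$ rounds of communication. We consider fixed routes, link capacity constraints and strongly concave utilities, with bounds on marginal utility, route length, local density and the spread of per-bit energy costs. For every deployment graph of bounded degree, the least worst-case error of any distributed algorithm is of order $R^{-1/2}$, where $R$ is the effective resistance between the sensor and the points more than $t$ hops away. Convergence in a time independent of the network size is therefore possible exactly when the deployment is recurrent. On large grids, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ rounds in one dimension and $\exp(\Theta(\varepsilon^{-2}))$ rounds in two. In three dimensions no size-independent number of rounds suffices. An algorithm that exchanges only scalar rates and prices attains the optimal order on the line and in the plane.

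**Keywords:** Wireless sensor network; Flow control; Network lifetime; Convergence time; Effective resistance

## 1. Introduction

Flow control in a wireless sensor network (WSN) assigns each sensor a rate that respects the link capacities and balances the value of its data against the energy they consume. Chen et al. [1] formulate this utility-lifetime tradeoff as a concave program. They propose an algorithm, DAULT, in which a sensor communicates only along its route, and they argue that it is practical because its messages are local and its convergence is geometric.

This leaves open whether the number of iterations stays bounded as the network grows. The lifetime is set by the first battery to run out, and fairness is violated when a single sensor is starved. The relevant error is therefore that of each individual rate. A guarantee on average utility does not control it.

In this paper, we determine this error, up to constant factors, over all distributed algorithms and for every bounded-degree topology. Regard each edge of the deployment graph as a unit resistor, and let $R(o,t)$ be the effective resistance between a location $o$ and the locations more than $t$ hops away. For the class of networks defined in Section 3, the least worst-case rate error at $o$ after $t$ rounds is

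$$\Theta\big(R(o,t)^{-1/2}\big)$$

(Theorem 4). The lower bound allows randomization and unbounded messages, and it holds even when all sensors are identical. The constant in the upper bound does not depend on the capacities, the batteries or the tradeoff parameters. Table 1 lists some consequences.

**Table 1.** Optimal worst-case performance at one sensor, for small $\varepsilon$. In the first three rows the grid extends more than $t$ hops from the sensor.

| Deployment | Error after $t$ rounds | Rounds for error $\varepsilon$ |
|---|---|---|
| Line | $\Theta(t^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Square grid | $\Theta((\log t)^{-1/2})$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| Cubic grid | $\Theta(1)$ | grows with the network |
| Worst graph with $n$ cells | $\Theta(\min\{1,\sqrt n/t\})$, for $t\le n-3$ | $\Theta(\min\{n,\sqrt n/\varepsilon\})$ |

Thus no algorithm for the problem of [1] converges geometrically with constants independent of the network size, even on a line. The cause is the link capacity constraint. On the positive side, we show that a primal-dual iteration with capped prices attains the orders in Table 1 at its last iterate (Theorem 2). For proportional fairness without minimum rates, we also prove a bound that needs no assumption on routes, density or energy costs (Theorem 5).

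Section 2 reviews earlier work and Section 3 gives the model. Two algorithms are presented in Section 4 and analyzed in Section 5. The matching lower bound is proved in Section 6. Section 7 treats particular deployments and utilities, and Section 8 concludes.

## 2. Related work

Price-based flow control goes back to Kelly et al. [2] and to Low and Lapsley [3]. In [4], Zhu et al. study a rate-lifetime tradeoff without link capacities, and Chen et al. [1] include them. In [5], Beck et al. obtain an $O(1/t)$ bound on the Euclidean error of the rate vector, and the accelerated primal-dual method of Chambolle and Pock [6] has the same order. These bounds contain the norm of the whole price vector. In our setting they give $O(\sqrt n/t)$, which is the upper bound in the last row of Table 1, but they give nothing independent of $n$.

Distributed algorithms that approximate the *objective value* are well developed. Kuhn et al. [7] give upper and lower bounds for packing and covering programs. Floréen et al. [8] give local approximations for max-min linear programs on graphs of bounded growth. Fair packing is treated by Marašević et al. [9], Diakonikolas et al. [10] and Criado et al. [11]. For proportional fairness with $n$ users, the method of [11] reaches additive error $\epsilon$ in $\tilde O(n/\epsilon)$ iterations. Deducing relative accuracy $\varepsilon$ for every user from this requires $\epsilon$ of order $\varepsilon^2$.

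The closest work concerns the decay of sensitivity with distance. In [12], Rebeschini and Tatikonda express the sensitivity of equality-constrained network flow problems through Green's functions, and derive decay from a spectral gap. In [13], Shin et al. prove exponential decay under uniform second-order and linear-independence conditions. The latter condition can fail for saturated links, and Theorem 3 shows that exponential decay can then fail as well. Hajek [14] studies the influence of distant boundaries on load balancing in infinite networks.

Several of our tools are classical. Lemma 2 is a discrete form of the cutoff argument behind Caccioppoli's inequality. The relation between recurrence and resistance is treated in [15], and nonlinear resistor networks in [16]. Repeated doubling is a familiar way to obtain large ratios from zero-one constraints. The interpolation in Theorem 5 is modeled on spin-rotation proofs of the Mermin-Wagner theorem [17]. We are not aware of an earlier two-sided characterization of per-user convergence time in flow control.

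## 3. Problem statement

In this section, we state the optimization problem, the communication model and the performance measure.

### 3.1. Utility-lifetime tradeoff model

Each sensor $s$ sends at rate $x_s\in[\underline m_s,\overline m_s]\subset[0,\infty)$ along a fixed simple path to a sink. We call both links and batteries *resources*, and we discard unused links. The load of resource $j$ is $y_j=\sum_s a_{js}x_s$, or $\boldsymbol y=\boldsymbol A\boldsymbol x$. For a link, $a_{js}=1$ if $s$ uses it. For the battery of a sensor, $a_{js}$ is the energy that this sensor spends per bit of $s$. All other coefficients are zero.

The problem of [1], divided by its weight $\gamma\in(0,1]$, is

$$\mathbf P:\qquad \max_{\underline{\boldsymbol m}\le \boldsymbol x\le\overline{\boldsymbol m}}\ \sum_sU_s(x_s)-\sum_jf_j(y_j).\tag{1}$$

For a link of capacity $c_j$, the cost $f_j$ is $0$ on $[0,c_j]$ and $+\infty$ beyond it. For a battery with initial energy $e_j$,

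$$f_j(y)=\frac{(1-\gamma)\,\omega}{\gamma(\beta-1)}\Big(\frac y{e_j}\Big)^{\beta-1},\qquad \omega>0,\ \beta\ge2.\tag{2}$$

Our upper bounds also hold if (2) is replaced by an exact lifetime requirement $y_j\le e_j/T$, which is one more capacity constraint.

Let $J(s)=\{j:a_{js}>0\}$. For $\lambda\ge0$, let $f_j^*(\lambda)=\sup_{y\ge0}\{\lambda y-f_j(y)\}$. Given resource prices $\boldsymbol\lambda$, the route price of $s$ is $q_s=\sum_ja_{js}\lambda_j$.

### 3.2. Deployment and communication model

The field is divided into nonempty *cells*. They are the vertices of a finite connected graph $G=(V,E)$ of maximum degree at most $\Delta$. Each link joins nodes in the same cell or in adjacent cells. A battery is located in the cell of its sensor, and a link in the cell of its transmitter. We write $B(o,t)$ for the set of cells within distance $t$ of the cell $o$.

Fix constants $\kappa,\bar u>0$ and $\bar a,H,N\ge1$. A network on $G$ is *admissible* if it satisfies the following assumptions.

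- **A1:** Each $U_s$ is continuously differentiable on its rate interval, with $0\le U_s'\le\bar u$ and $(U_s'(x)-U_s'(x'))(x'-x)\ge\kappa(x-x')^2$.
- **A2:** The minimum rates satisfy all capacity constraints.
- **A3:** Each route has at most $H$ hops, at most $N$ routes visit any cell, and every nonzero $a_{js}$ lies in $[1,\bar a]$ in a suitable energy unit.

The utilities $\xi_s\log x$ on $[50,250]$ used in [1] satisfy A1. A3 describes a large field served by many sinks. Under A1 and A2, $\mathbf P$ has a unique solution $\boldsymbol x^*$, and $\overline m_s-\underline m_s\le\bar u/\kappa$.

Initially a node knows $G$, its cell, the global constants, its battery and the capacities of its outgoing links. It also knows the utility, rate interval, route and coefficients of each flow that it transmits. In one *round*, it may exchange arbitrary messages with all nodes in its own and adjacent cells. An exchange along all routes, such as an iteration of DAULT, takes $O(H)$ rounds.

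### 3.3. Per-sensor error and effective resistance

A $t$-round algorithm, possibly randomized, outputs a rate $\hat x_s$ at each sensor. For $t\ge1$ define

$$\mathrm{err}_G(o,t)=\inf_{\text{algorithms}}\ \sup_{\text{admissible networks on }G}\ \max_{s\text{ in cell }o}\ \mathbb E\,|\hat x_s-x_s^*|.$$

For $\varphi:V\to\mathbb R$, put $\mathcal E(\varphi)=\sum_{ab\in E}(\varphi(a)-\varphi(b))^2$ and $|\varphi|^2=\sum_{a\in V}\varphi(a)^2$. The effective resistance $R(o,t)$ is defined by

$$\frac1{R(o,t)}=\min\{\mathcal E(\varphi):\ \varphi(o)=1,\ \varphi=0\text{ outside }B(o,t)\}.\tag{3}$$

The minimizer can be taken with values in $[0,1]$. If $B(o,t)=V$, then $R(o,t)=\infty$. Otherwise

$$1/\Delta\le R(o,t)\le t+1.\tag{4}$$

The first inequality follows by testing the indicator of $o$. The second follows from the Cauchy-Schwarz inequality along a path of $t+1$ edges that leaves the ball.

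## 4. Distributed algorithms

In this section, we give two algorithms. The first uses long messages and is optimal in order on every graph. The second exchanges only scalar rates and prices.

### 4.1. Algorithm GATHER

Sensor $s$ in cell $o$:

1. Collects, in $t$ rounds, the initial data of all nodes in $B(o,t)$.
2. Forms a problem $\mathbf P'$ from $\mathbf P$ by keeping only the sensors that use a resource in $B(o,t)$, and setting the costs of all resources outside $B(o,t)$ to zero.
3. Solves $\mathbf P'$ and outputs its own rate $x_s'$.

### 4.2. Algorithm CAP (capped accelerated prices)

Set $\delta=\kappa/(6HN\bar a^2)$, $\lambda_j(0)=0$ and $x_s(-1)=x_s(0)=\underline m_s$.

Resource $j$, at iteration $i=1,2,\ldots$:

1. Receives the rates of its users and computes $\tilde y_j(i)=y_j(i-1)+\frac{i-1}{i}\big(y_j(i-1)-y_j(i-2)\big)$.
2. Sends its users the price

$$\lambda_j(i)=\arg\min_{0\le\lambda\le\bar u}\Big\{f_j^*(\lambda)-\tilde y_j(i)\lambda+\frac{(\lambda-\lambda_j(i-1))^2}{2\delta i}\Big\}.\tag{5}$$

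Sensor $s$, at iteration $i=1,2,\ldots$:

1. Receives the prices on its route and computes $q_s(i)$.
2. Sends its resources the rate

$$x_s(i)=\arg\max_{\underline m_s\le x\le\overline m_s}\Big\{U_s(x)-q_s(i)x-\frac{\kappa i}6\,(x-x_s(i-1))^2\Big\}.\tag{6}$$

We make three remarks.

- CAP is a variant of the accelerated method of [6]. Our contribution is its local analysis, for which the price cap is used.
- For a link, (5) is the projection of $\lambda_j(i-1)+\delta i(\tilde y_j(i)-c_j)$ onto $[0,\bar u]$. For a battery, it is a scalar convex problem. No copies of other sensors' rates are maintained as optimization variables.
- If $\varepsilon_s$ bounds the error at $s$, then $\max\{\underline m_s,\hat x_s-\varepsilon_s\}$ lies in $[x_s^*-2\varepsilon_s,x_s^*]$. These reduced rates satisfy every capacity, and every battery lasts at least as long as under $\boldsymbol x^*$.

## 5. Convergence performance of the distributed algorithms

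In this section, we bound the error of both algorithms on admissible networks. We first show that the optimal prices can be capped.

**Lemma 1.** *There are prices $\lambda_j^*\in[0,\bar u]$ such that*

*(a) $x_s^*$ maximizes $U_s(x)-q_s^*x$ on $[\underline m_s,\overline m_s]$;*

*(b) $\lambda_j^*$ minimizes $f_j^*(\lambda)-y_j^*\lambda$ on $[0,\bar u]$.*

*The same holds for $\mathbf P'$.*

**Proof.** The constraints are linear and feasible, so Karush-Kuhn-Tucker (KKT) multipliers exist. Together with the derivatives of the finite costs, they give prices $\lambda_j\ge0$ that satisfy (a) and minimize $f_j^*(\lambda)-y_j^*\lambda$ over all $\lambda\ge0$.

Put $\lambda_j^*=\min\{\lambda_j,\bar u\}$. Then (b) holds by convexity. If a price on the route of $s$ is reduced, the route price is at least $\bar u$ both before and after the reduction, because $a_{js}\ge1$. The maximizer in (a) is $\underline m_s$ in both cases. □

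Adding the optimality inequalities for two minimizers gives the following monotonicity property. If $\lambda$ and $\lambda'$ minimize the function in (b) for loads $y$ and $y'$, respectively, then

$$(\lambda-\lambda')(y-y')\ge0.\tag{7}$$

Next fix $\varphi:V\to[0,1]$. Let $\varphi_j$ be its value at the cell of resource $j$, and let $\varphi_s=\max_{j\in J(s)}\varphi_j$. A sensor uses its own battery, so $\varphi_s$ is at least the value of $\varphi$ at the cell of $s$. For vectors indexed by sensors and by resources, respectively, define

$$\langle \boldsymbol d,\boldsymbol d'\rangle=\sum_s\varphi_s^2d_sd_s',\qquad\langle\boldsymbol\nu,\boldsymbol\nu'\rangle=\sum_j\varphi_j^2\nu_j\nu_j'.$$

Let $\|\cdot\|$ denote the corresponding seminorms, and put $K=4H\bar a\bar u\sqrt{HN}$.

**Lemma 2.** *For all $\boldsymbol d$, and all $\boldsymbol\nu$ with $|\nu_j|\le\bar u$,*

$$\big|\langle \boldsymbol d,\boldsymbol A^T\boldsymbol\nu\rangle-\langle\boldsymbol\nu,\boldsymbol A\boldsymbol d\rangle\big|\le K\|\boldsymbol d\|\sqrt{\mathcal E(\varphi)},\tag{8}$$

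$$\|\boldsymbol A\boldsymbol d\|^2\le2HN\bar a^2\|\boldsymbol d\|^2.\tag{9}$$

**Proof.** Let $\sigma_s=\varphi_s-\min_{j\in J(s)}\varphi_j$. The route of $s$ traces a connected subgraph of $G$ with at most $H$ edges. Hence $\sigma_s^2$ is at most $H$ times the contribution of these edges to $\mathcal E(\varphi)$. Each edge is traced by at most $N$ routes, so $\sum_s\sigma_s^2\le HN\mathcal E(\varphi)$.

We have $|J(s)|\le2H$, and $0\le\varphi_s^2-\varphi_j^2\le2\varphi_s\sigma_s$ for $j\in J(s)$. The left side of (8) therefore equals

$$\Big|\sum_s\sum_{j\in J(s)}a_{js}\nu_jd_s(\varphi_s^2-\varphi_j^2)\Big|\le4H\bar a\bar u\sum_s\varphi_s|d_s|\sigma_s,$$

and (8) follows from the Cauchy-Schwarz inequality.

A resource has at most $N$ users, so $\varphi_j^2(\boldsymbol A\boldsymbol d)_j^2\le N\bar a^2\sum_{s:\,j\in J(s)}\varphi_s^2d_s^2$. Summing over $j$ gives (9). □

**Theorem 1.** *Under A1–A3, the output of GATHER at a sensor $s$ in cell $o$ satisfies*

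$$|x_s'-x_s^*|\le\frac K\kappa\,R(o,t)^{-1/2}.$$

**Proof.** Let $\varphi$ attain (3), and take prices $\boldsymbol\lambda^*,\boldsymbol\lambda'$ for $\mathbf P,\mathbf P'$ from Lemma 1. Put $\boldsymbol\nu=\boldsymbol\lambda'-\boldsymbol\lambda^*$. Let $\boldsymbol d=\boldsymbol x'-\boldsymbol x^*$ on the retained sensors, and let it be zero on the others, whose weights $\varphi_s$ vanish.

Lemma 1(a) and A1 give $\langle \boldsymbol d,\boldsymbol A^T\boldsymbol\nu\rangle\le-\kappa\|\boldsymbol d\|^2$. A resource with $\varphi_j>0$ has the same cost and the same users in both problems, so (7) gives $\langle\boldsymbol\nu,\boldsymbol A\boldsymbol d\rangle\ge0$. By (8),

$$\kappa\|\boldsymbol d\|^2\le K\|\boldsymbol d\|\sqrt{\mathcal E(\varphi)}.$$

Since $\varphi_s=1$ for the given sensor, the result follows. □

**Theorem 2.** *Under A1–A3, for every $\varphi:V\to[0,1]$ and $t\ge1$, the iterates of CAP satisfy*

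$$\sum_s\varphi_s^2\,(x_s(t)-x_s^*)^2\le\frac{3K^2}{2\kappa^2}\,\mathcal E(\varphi)+\frac{42(HN\bar a\bar u)^2}{\kappa^2}\,\frac{|\varphi|^2}{(t+1)^2}.\tag{10}$$

**Proof.** Write $\boldsymbol d_i=\boldsymbol x(i)-\boldsymbol x^*$, $\boldsymbol w_i=\boldsymbol d_i-\boldsymbol d_{i-1}$ and $\boldsymbol\nu_i=\boldsymbol\lambda(i)-\boldsymbol\lambda^*$. Compare the first-order condition of (6) with that of Lemma 1(a), use A1, and sum with weights $\varphi_s^2$. This gives

$$\kappa\|\boldsymbol d_i\|^2+\frac{\kappa i}3\langle \boldsymbol w_i,\boldsymbol d_i\rangle+\langle \boldsymbol d_i,\boldsymbol A^T\boldsymbol\nu_i\rangle\le0.\tag{11}$$

By (5), $\lambda_j(i)$ minimizes the function in Lemma 1(b) for the load $\tilde y_j(i)-(\lambda_j(i)-\lambda_j(i-1))/(\delta i)$. Also $\tilde{\boldsymbol y}(i)-\boldsymbol y^*=\boldsymbol A(\boldsymbol d_i-\boldsymbol w_i+\frac{i-1}i\boldsymbol w_{i-1})$. Hence (7) gives

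$$\frac{\langle\boldsymbol\nu_i-\boldsymbol\nu_{i-1},\boldsymbol\nu_i\rangle}{\delta i}-\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol d_i\rangle+\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol w_i\rangle-\frac{i-1}i\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol w_{i-1}\rangle\le0.\tag{12}$$

Add (11) and (12), multiply by $i$, and apply (8). Using $K\|\boldsymbol d_i\|\sqrt{\mathcal E(\varphi)}\le\frac\kappa2\|\boldsymbol d_i\|^2+\frac{K^2}{2\kappa}\mathcal E(\varphi)$, we obtain

$$\begin{aligned}
&\frac{\kappa i}2\|\boldsymbol d_i\|^2+\frac{\kappa i^2}6\big(\|\boldsymbol d_i\|^2-\|\boldsymbol d_{i-1}\|^2+\|\boldsymbol w_i\|^2\big)\\
&\quad+\frac1{2\delta}\big(\|\boldsymbol\nu_i\|^2-\|\boldsymbol\nu_{i-1}\|^2+\|\boldsymbol\nu_i-\boldsymbol\nu_{i-1}\|^2\big)\\
&\quad+i\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol w_i\rangle-(i-1)\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol w_{i-1}\rangle\le\frac{iK^2}{2\kappa}\mathcal E(\varphi).
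\end{aligned}\tag{13}$$

By (9) and the choice of $\delta$, all vectors $\boldsymbol\nu,\boldsymbol w$ and all $i\ge0$ satisfy

$$i\,|\langle\boldsymbol\nu,\boldsymbol A\boldsymbol w\rangle|\le\frac{\|\boldsymbol\nu\|^2}{2\delta}+\frac{\kappa i^2}6\|\boldsymbol w\|^2.\tag{14}$$

Define

$$Q_i=\frac{\kappa(i+1)^2}6\|\boldsymbol d_i\|^2+\frac{\kappa i^2}6\|\boldsymbol w_i\|^2+\frac{\|\boldsymbol\nu_i\|^2}{2\delta}+i\langle\boldsymbol\nu_i,\boldsymbol A\boldsymbol w_i\rangle .$$

By (14), $Q_i\ge\kappa(i+1)^2\|\boldsymbol d_i\|^2/6$. In the last inner product of (13), split $\boldsymbol\nu_i=\boldsymbol\nu_{i-1}+(\boldsymbol\nu_i-\boldsymbol\nu_{i-1})$ and apply (14) to the second part. Since $i^2+3i\ge(i+1)^2$ for $i\ge1$, this yields

$$Q_i\le Q_{i-1}+\frac{iK^2}{2\kappa}\mathcal E(\varphi).$$

Finally, A3 gives $\sum_s\varphi_s^2\le N|\varphi|^2$ and $\sum_j\varphi_j^2\le2HN|\varphi|^2$. The initial rate errors are at most $\bar u/\kappa$ and the initial price errors at most $\bar u$. Thus $Q_0\le7(HN\bar a\bar u)^2|\varphi|^2/\kappa$. Summing over $i=1,\ldots,t$ proves (10). □

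## 6. Performance limit of all distributed algorithms

In this section, we construct two networks that agree on $B(o,t)$ but have different optimal rates at $o$. Saturated links conserve changes of rate, just as the nodes of a circuit conserve current. A resistor network modeled on $G$ delivers a rate change of order $1/R$, and a short chain of further links amplifies it by a factor of order $\sqrt R$.

### 6.1. Construction of the network

Assume $B(o,t)\ne V$ and write $R=R(o,t)$. Let $k$ be the least nonnegative integer with $4^k\ge R$. By (4),

$$k\le t,\qquad 2^k\le2\sqrt{\Delta R}.\tag{15}$$

Choose a cell $o_0$ at distance $k$ from $o$, and a shortest path $o_0,o_1,\ldots,o_k=o$.

Place a sink in every cell. A *gate* is a pair of sensors in one cell, with a link from the first to the second. Both send their own data directly to the sink of that cell. A gate is either *main* or *auxiliary*.

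A *source* is a further sensor that relays nothing. Its route passes through one main gate in its own cell, then through at most two auxiliary gates, and ends at the sink in the cell of its last gate. We denote a source by its list of gates. The network consists of the following parts.

- **Cell gates.** Each cell $a$ has a main gate, also denoted by $a$.
- **Wires.** Each edge $ab\in E$ has an auxiliary gate $C$ in one of its two cells, and two sources $(a,C)$ and $(b,C)$.
- **Doublers.** Let $b_0$ be the cell gate of $o_0$. For $i=1,\ldots,k$, cell $o_i$ has a new main gate $b_i$ and auxiliary gates $C_i,D_i$. There are three sources $(b_{i-1},C_i,D_i)$, $(b_i,C_i)$ and $(b_i,D_i)$.
- **Probe.** Cell $o$ has one source $(b_k)$.

Routes have at most 7 hops. A cell contains at most $\Delta+4$ gates and is visited by at most $2\Delta+4$ sources. So at most $N_0=4\Delta+12$ routes visit it.

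All sensors have the same rate interval $[\underline m,\overline m]$, with $\underline m<\overline m$, and the same utility $U$. We assume that $U$ is twice continuously differentiable and satisfies A1. The choice $U=\log$ with $\underline m=0$ is also allowed in Lemmas 3 and 4 and Theorem 3. An own bit costs one unit of energy and a relayed bit costs $\bar a$. Every link other than a gate link has capacity $N_0\overline m$.

Fix $\underline m<x_1<x_2<\overline m$, and put

$$\eta=\tfrac18\big(U'(x_1)-U'(x_2)\big),\qquad q_0=U'(x_2)+2\eta\ge2\eta.$$

Give all sensors the same battery, large enough that its cost $f$ in (2) satisfies $2\bar af'(\bar aN_0\overline m)\le\eta$. Let $W=U-f$ and $\Lambda=\max_{[x_1,x_2]}|W''|$. None of these choices depends on $G$, $o$ or $t$.

We have $W'(x_1)\ge q_0+5\eta$ and $W'(x_2)\le q_0-2\eta$. Hence $X=(W')^{-1}$ maps $[q_0-\eta,q_0+5\eta]$ into $[x_1,x_2]$. It is decreasing, and $|X(q)-X(q')|\ge|q-q'|/\Lambda$.

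**Lemma 3.** *Assign each gate a price of at least $\eta$, so that the gate prices of each source sum to some $q\in[q_0-\eta,q_0+5\eta]$. Give that source the rate $X(q)$, and give each gate link a capacity equal to its resulting load. Then these are the source rates in the optimal solution of $\mathbf P$.*

**Proof.** We verify the KKT conditions, which are sufficient. For a sensor of a gate with load $y$, choose its own rate to maximize $U(x)-f(x+\bar ay)$ on $[\underline m,\overline m]$. Price every battery at the derivative of $f$ at its load, and every link other than a gate link at zero. The condition for each gate sensor then holds.

The two batteries of a gate together charge at most $2\bar af'(\bar aN_0\overline m)\le\eta$ per relayed bit. Let the price of the gate link be the gate price minus this charge. It is nonnegative, and the link is saturated. A source with rate $x=X(q)$ now faces the route price $f'(x)+q=U'(x)$, as required. □

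### 6.2. Two sets of prices

For $n\in\{0,1,2\}$ and $|v|\le\eta$, define

$$g_n(v)=X(q_0+2n\eta-v)-X(q_0+2n\eta+v).$$

Extend it by $g_n(v)=v\,g_n(\eta)/\eta$ for $|v|>\eta$. Then $g_n$ is odd, continuous and strictly increasing. Writing $h_n$ for its inverse, we have

$$g_n(v)\ge2v/\Lambda\quad(v\ge0),\qquad0\le h_n(z)\le\Lambda z/2\quad(z\ge0).\tag{16}$$

Suppose that each gate is given a real *offset*. If a source has $n$ auxiliary gates and its offsets sum to $v$, we call $g_n(v)$ its *current*. A gate is *balanced* if the currents of its sources sum to zero.

**Lemma 4.** *There are offsets with the following properties.*

*(a) Every offset, and the sum of the offsets of every source, lies in $[-\eta,\eta]$.*

*(b) All gates are balanced, except possibly the cell gates outside $B(o,t)$.*

*(c) The probe has current $\eta/(5\Lambda2^k)$.*

**Proof.** Put $I=\eta/(5\Lambda4^k)$ and $I_i=2^{i-1}I$.

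*Step 1: the doublers.* Define

$$u_k=h_0(2^kI),\qquad u_{i-1}=2u_i+2h_1(I_i)+h_2(I_i)\quad(i=k,\ldots,1).$$

Give $b_i$ the offset $u_i$, and give $C_i$ and $D_i$ the offset $-u_i-h_1(I_i)$.

The source $(b_{i-1},C_i,D_i)$ has offset sum $h_2(I_i)$ and current $I_i$. The other two sources of doubler $i$ have offset sum $-h_1(I_i)$ and current $-I_i$. The probe has current $2^kI=I_{k+1}$, which proves (c). Thus $C_i$, $D_i$ and $b_i$ are balanced for $i\ge1$. The gate $b_0$ receives current $I$ from the first doubler, or from the probe if $k=0$.

All offsets and sums in this step are at most $u_0$ in absolute value. By (16),

$$u_0\le\frac\Lambda2\Big(4^k+3\sum_{i=1}^k4^{i-1}\Big)I\le\Lambda4^kI=\frac\eta5.\tag{17}$$

*Step 2: a potential on $G$.* Among functions $\psi$ that vanish outside $B(o,t)$, minimize

$$\sum_{ab\in E}\int_0^{\psi(a)-\psi(b)}g_1(z/2)\,dz-I\psi(o_0).$$

The sum is at least $\mathcal E(\psi)/(2\Lambda)$. Since $G$ is connected and $B(o,t)\neq V$, a minimizer exists. Every minimizer satisfies

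$$\sum_{b:\,ab\in E}g_1\Big(\frac{\psi(a)-\psi(b)}2\Big)=I\,\mathbf 1\{a=o_0\},\qquad a\in B(o,t).\tag{18}$$

Multiply (18) by $\psi(a)$ and sum over $a$. By (16), this gives $I\psi(o_0)\ge\mathcal E(\psi)/\Lambda\ge0$. Truncating $\psi$ to $[0,\psi(o_0)]$ does not increase the objective, so we may assume $0\le\psi\le\psi(o_0)$.

By (3) and the Cauchy-Schwarz inequality along the path from $o$ to $o_0$,

$$\psi(o_0)\le(\sqrt R+\sqrt k)\sqrt{\mathcal E(\psi)}\le2^{k+1}\sqrt{\Lambda I\psi(o_0)}.$$

Therefore

$$\psi(o_0)\le4^{k+1}\Lambda I=4\eta/5.\tag{19}$$

*Step 3: the wires.* Give the cell gate $a$ the offset $v_a=u_0+\psi(o_0)-\psi(a)$. This agrees with Step 1 at $b_0$, and $v_a\in[0,\eta]$ by (17) and (19).

Give the auxiliary gate of the edge $ab$ the offset $-(v_a+v_b)/2$. Its two sources have offset sums $\pm(v_a-v_b)/2$, so (a) holds and this gate is balanced. By (18), the wire currents at a cell gate $a\in B(o,t)$ sum to $-I\,\mathbf 1\{a=o_0\}$. This cancels the current from Step 1 and proves (b). □

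### 6.3. The resistance law

**Theorem 3.** *Let $G$ have maximum degree at most $\Delta$, let $B(o,t)\ne V$, and let $U$ be as in Section 6.1. There are two networks on $G$ with identical sensors that satisfy A2, and A3 with $H=7$ and $N=4\Delta+12$, and that differ only in the capacities of links outside $B(o,t)$. The optimal rates of a sensor in cell $o$ in these networks differ by at least*

$$\frac{\eta}{10\Lambda\sqrt\Delta}\,R(o,t)^{-1/2}.$$

**Proof.** Take the offsets from Lemma 4. For each choice of sign, give a main gate with offset $v$ the price $q_0\pm v$, and an auxiliary gate with offset $v$ the price $2\eta\pm v$. Both price systems satisfy the hypotheses of Lemma 3. They define two networks with optimal source rates $x_s^\pm$.

For each source, $x_s^--x_s^+$ equals its current. Every balanced gate therefore has the same capacity in the two networks. The probe rates differ by $\eta/(5\Lambda2^k)$, and (15) completes the proof. □

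**Theorem 4.** *Fix $\Delta,\kappa,\bar u,\bar a,\gamma,\omega,\beta$, and fix $H\ge7$ and $N\ge4\Delta+12$. There are constants $c,C>0$ such that, for every finite connected $G$ of maximum degree at most $\Delta$, every cell $o$ and every $t\ge1$,*

$$c\,R(o,t)^{-1/2}\le\mathrm{err}_G(o,t)\le C\,R(o,t)^{-1/2}.$$

**Proof.** The upper bound is Theorem 1, with $C=K/\kappa$. The lower bound is trivial if $B(o,t)=V$.

Otherwise, apply Theorem 3 with a smooth utility satisfying A1, for example $\bar ux-\kappa x^2/2$ on $[0,\bar u/\kappa]$. After $t$ rounds, the output of the probe depends only on the initial data in $B(o,t)$ and on random bits. It has the same distribution in both networks. In one of them, its expected error is at least half the difference of the two optimal rates. □

## 7. Results for particular deployments and utilities

In this section, we derive Table 1 and then treat proportional fairness. The three corollaries assume the hypotheses of Theorem 4. For CAP, $t$ counts iterations, each of which takes $O(H)$ rounds.

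### 7.1. The effect of the topology

**Corollary 1.** *Let $G_\infty$ be an infinite connected graph of degree at most $\Delta$, and let $G_n$ be its ball of radius $n$ about $o$.*

*(a) If the simple random walk on $G_\infty$ is recurrent, the error of CAP in cell $o$ tends to zero as $t\to\infty$, uniformly in $n$ and over admissible networks on $G_n$.*

*(b) If it is transient, $\mathrm{err}_{G_n}(o,t)$ is bounded away from zero over all $n>t\ge1$.*

**Proof.** The walk is recurrent if and only if $R(o,t)\to\infty$ in $G_\infty$ [15, Chapter 2]. In that case there are finitely supported functions $\varphi$ with $\varphi(o)=1$ and arbitrarily small $\mathcal E(\varphi)$. Fix one, restrict it to $G_n$, and let $t\to\infty$ in (10).

In the transient case $R(o,t)$ is bounded, and it has the same value in $G_n$ for $n>t$. Theorem 4 applies. □

**Corollary 2.** *Let $t\ge2$, and let $C_0$ be a constant.*

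*(a) If $|B(o,r)|\le C_0r$ for all $r\ge1$, both algorithms have error $O(t^{-1/2})$ in cell $o$.*

*(b) If $|B(o,r)|\le C_0r^2$ for all $r\ge1$, both have error $O((\log t)^{-1/2})$ in cell $o$.*

*(c) If $G$ is a box in $\mathbb Z^d$ that contains the lattice ball of radius $t+1$ about $o$, then $\mathrm{err}_G(o,t)$ is $\Theta(t^{-1/2})$, $\Theta((\log t)^{-1/2})$ and $\Theta(1)$ for $d=1,2,3$, respectively.*

**Proof.** The function $\varphi=(1-\mathrm{dist}(o,\cdot)/(t+1))^+$ has $\mathcal E(\varphi)\le\Delta|B(o,t)|/(t+1)^2$ and $|\varphi|^2\le|B(o,t)|$. By Theorems 1 and 2, both errors are

$$O\big(\sqrt{|B(o,t)|}\,/\,t\big).\tag{20}$$

This proves (a).

For (b), take $r=\lfloor\sqrt t\rfloor$ and $\varphi=\big(1-\log(1+\mathrm{dist}(o,\cdot))/\log(r+2)\big)^+$. Across an edge joining distances $i$ and $i+1$, this function changes by at most $1/((i+1)\log(r+2))$. Each of the $O(\log(r+2))$ dyadic ranges of $i+1$ contributes at most $4\Delta C_0/\log^2(r+2)$ to $\mathcal E(\varphi)$. So $\mathcal E(\varphi)=O(1/\log t)$, while $|\varphi|^2/t^2\le C_0/t$. Theorems 1 and 2 give (b).

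Part (c) follows from Theorem 4 and the classical estimates $R(o,t)=\Theta(t)$, $\Theta(\log t)$ and $\Theta(1)$ in dimensions 1, 2 and 3 [15, Chapter 2]. □

Part (b) covers every connected set of square cells in the plane, whatever its holes and obstacles.

**Corollary 3.** *Let $\Delta\ge3$ and $1\le t\le n-3$. The maximum of $\mathrm{err}_G(o,t)$ over deployments with at most $n$ cells is $\Theta(\min\{1,\sqrt n/t\})$, and CAP attains this order.*

**Proof.** The upper bound follows from (20) and the bound $\bar u/\kappa$ on the rate intervals.

For the lower bound, take the largest integer $h$ with $2^h(t+3)\le n$. Attach a path of $t+1$ edges to each leaf of a complete binary tree of depth $h$ rooted at $o$. This graph has at most $n$ cells, and the ends of the paths lie outside $B(o,t)$. By the series and parallel laws,

$$R(o,t)\le1+(t+1)2^{-h}\le1+2(t+3)^2/n.$$

Theorem 4 gives the claim. □

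After $n$ rounds GATHER is exact, which completes Table 1. Two remarks help to interpret these bounds.

- **Link capacities cause the delay.** Suppose they are dropped and all $U_s$ and $f_j$ have uniformly bounded second derivatives. Then (1) is smooth and strongly concave over a box, with constants independent of $n$ by (9). Gradient projection reaches accuracy $\varepsilon$ at every sensor in $O(\log(n/\varepsilon))$ iterations [18].
- **Slow sensors are rare on grids.** In $\mathbb Z^d$, let $\varphi$ equal 1 on $B(o,t)$ and fall linearly to zero at distance $2t$. By (10), only $O(t^{d-2}/\varepsilon^2)$ sensors in $B(o,t)$ have error above $\varepsilon$ under CAP. An average over the network can therefore hide them.

### 7.2. Proportional fairness in arbitrary networks

We now drop A1 and A3. Let $U_s=\xi_s\log x_s$ with $\xi_s>0$, let $\underline m_s=0$, and put $\Xi=\sum_s\xi_s$. The routes, energy coefficients, batteries, and positive capacities and maximum rates are arbitrary. Treat each maximum rate as a private resource with a capacity.

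Call two resources adjacent if some sensor uses both. Fix a sensor $s_0$ and an integer $r\ge1$, and let $\rho(j)$ be the distance of resource $j$ from $J(s_0)$. Form $\mathbf P'$ by keeping the resources with $\rho(j)<r$, their users, and the maximum rates of these users. All other costs are set to zero. Sensor $s_0$ can learn $\mathbf P'$ in $O(r)$ exchanges along routes.

**Theorem 5.** *In this setting, if $r\ge2\sqrt{\Xi/\xi_{s_0}}$, the solution $\boldsymbol x'$ of $\mathbf P'$ satisfies*

$$\Big|\log\frac{x_{s_0}'}{x_{s_0}^*}\Big|\le\frac3r\sqrt{\frac\Xi{\xi_{s_0}}}.$$

**Proof.** In each problem, the KKT prices minimize the dual function $\sum_jf_j^*(\lambda_j)-\sum_s\xi_s\log q_s$, and the optimal rates are $\xi_s/q_s$. Denote these prices by $\boldsymbol\lambda$ and $\boldsymbol\lambda'$. Put $\theta_j=\frac\pi4(1-\rho(j)/r)^+$ and

$$\tilde\lambda_j=\lambda_j\cos^2\theta_j+\lambda_j'\sin^2\theta_j,\qquad\tilde\lambda_j'=\lambda_j\sin^2\theta_j+\lambda_j'\cos^2\theta_j.$$

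Where $\theta_j>0$ the two problems have the same cost. By convexity, the sum of the $f_j^*$ terms of the two dual functions does not increase. The route prices of discarded sensors do not change. Optimality of $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ therefore gives

$$\sum_{s\text{ retained}}\xi_s\log\frac{\tilde q_s\tilde q_s'}{q_sq_s'}\le0.\tag{21}$$

For a retained sensor $s$, define $\alpha,\alpha'\in[0,\pi/4]$ by

$$q_s\sin^2\alpha=\sum_ja_{js}\lambda_j\sin^2\theta_j,\qquad q_s'\sin^2\alpha'=\sum_ja_{js}\lambda_j'\sin^2\theta_j.$$

Both angles lie between the least and greatest $\theta_j$ on $J(s)$, so $|\alpha-\alpha'|\le\pi/(4r)$. By the Cauchy-Schwarz inequality,

$$\tilde q_s\tilde q_s'=(q_s\cos^2\alpha+q_s'\sin^2\alpha')(q_s'\cos^2\alpha'+q_s\sin^2\alpha)\ge q_sq_s'\cos^2(\alpha-\alpha').$$

For $s_0$ all angles equal $\pi/4$. Its ratio in (21) is then exactly $\cosh^2(u/2)$, where $u=\log(x_{s_0}'/x_{s_0}^*)$. Since $-\log\cos z\le z^2$ on $[0,\pi/4]$, (21) yields

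$$\log\cosh\frac u2\le\frac{\pi^2\,\Xi}{16r^2\xi_{s_0}}\le\frac{\pi^2}{64}.$$

Thus $|u|/2\le1$. On $[0,1]$ we have $\log\cosh z\ge z^2/3$, so $u^2\le3\pi^2\Xi/(4r^2\xi_{s_0})\le9\,\Xi/(r^2\xi_{s_0})$. □

For $n$ sensors of equal weight, $O(\min\{n,\sqrt n/\varepsilon\})$ exchanges with unrestricted messages thus determine every rate to relative accuracy $\varepsilon\le1$. Theorem 3 with $U=\log$, applied to the graphs of Corollary 3, shows that this order is optimal for small $\varepsilon$.

## 8. Conclusions

In this paper, we have shown that effective resistance determines, up to constants, the worst-case per-sensor error of distributed flow control under assumptions A1–A3. Size-independent convergence is possible exactly on recurrent deployments. On the line and in the plane, scalar prices achieve the optimal order. On cubic grids, no algorithm converges uniformly in the network size.

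Our lower bounds use specially chosen routes and capacities, and the behavior of the slowest sensor under random capacities remains open. Other open questions are the optimal error with scalar messages on a general graph, and the extension to multi-path routing.

## References

[1] J. Chen, S. He, Y. Sun, P. Thulasiraman, X. Shen, Optimal flow control for utility-lifetime tradeoff in wireless sensor networks, Computer Networks 53 (2009) 3031–3041.

[2] F.P. Kelly, A.K. Maulloo, D. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability, Journal of the Operational Research Society 49 (1998) 237–252.

[3] S.H. Low, D.E. Lapsley, Optimization flow control, I: Basic algorithm and convergence, IEEE/ACM Transactions on Networking 7 (1999) 861–874.

[4] J. Zhu, K.L. Hung, B. Bensaou, F. Nait-Abdesselam, Rate-lifetime tradeoff for reliable communication in wireless sensor networks, Computer Networks 52 (2008) 25–43.

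[5] A. Beck, A. Nedić, A. Ozdaglar, M. Teboulle, An O(1/k) gradient method for network resource allocation problems, IEEE Transactions on Control of Network Systems 1 (2014) 64–73.

[6] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, Journal of Mathematical Imaging and Vision 40 (2011) 120–145.

[7] F. Kuhn, T. Moscibroda, R. Wattenhofer, Local computation: lower and upper bounds, Journal of the ACM 63 (2016).

[8] P. Floréen, P. Kaski, T. Musto, J. Suomela, Approximating max-min linear programs with local algorithms, in: Proceedings of IEEE IPDPS, 2008.

[9] J. Marašević, C. Stein, G. Zussman, A fast distributed stateless algorithm for α-fair packing problems, in: Proceedings of ICALP, 2016.

[10] J. Diakonikolas, M. Fazel, L. Orecchia, Width-independence beyond linear objectives: distributed fair packing and covering algorithms, arXiv:1808.02517.

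[11] F. Criado, D. Martínez-Rubio, S. Pokutta, Fast algorithms for packing proportional fairness and its dual, arXiv:2109.03678.

[12] P. Rebeschini, S. Tatikonda, Locality in network optimization, IEEE Transactions on Control of Network Systems 6 (2019).

[13] S. Shin, M. Anitescu, V.M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, SIAM Journal on Optimization 32 (2022).

[14] B. Hajek, Balanced loads in infinite networks, Annals of Applied Probability 6 (1996) 48–75.

[15] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

[16] G.J. Minty, Monotone networks, Proceedings of the Royal Society of London A 257 (1960) 194–212.

[17] C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, Communications in Mathematical Physics 79 (1981) 181–188.

[18] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, 1989.
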